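# Certifying the Component Structure of Multiple Data Sets: Up to Four Almost Commuting Real Symmetric Matrices Are Nearly Commuting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that determine which components are correlated across which data sets assume that all cross-covariance matrices can be diagonalized at once. With three or more data sets this can fail. A necessary condition is that products of coherence matrices along closed walks are symmetric. We determine when approximate symmetry forces the model to hold approximately, in spectral norm and uniformly in the dimensions. For three real-valued data sets it does, with a Hölder bound and no assumption on ranks or eigenvalue gaps. For any number of real-valued data sets, it does if and only if every connected component of the graph of correlated pairs has at most four edges. These results rest on a matrix theorem: up to four real symmetric matrices whose commutators have norm at most $\delta$ lie within $K\sqrt\delta$ of commuting real symmetric matrices. The constant $K$ is absolute but not explicit. The exponent and the number four are best possible.

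## I. Introduction

Canonical correlation analysis (CCA) [2] and its multiset versions [3] describe related data sets through components shared among them. Joint blind source separation uses the same description [4], [5]. Hasija, Lameiro, Marrinan and Schreier [1] showed that, under conditions on the correlations, the eigenvalues and eigenvectors of the composite coherence matrix reveal how many components there are and which data sets each one involves. One question comes before this analysis. Do the data consist of such components at all?

For two data sets the singular value decomposition always provides them. For more data sets their existence is an assumption, as [1] points out. The assumption has observable consequences, because certain products of coherence matrices must be symmetric and must commute. With estimated covariances these identities hold only approximately. To certify the model, we need to know that a small violation implies a small model error, however large the dimension.

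Eigenvector perturbation bounds cannot show this, since gaps between canonical correlations shrink as the dimension grows. The link between commutators and joint diagonalization is discussed in [6]. Dimension-free results hold in the normalized Frobenius norm [7], but that norm overlooks any bounded number of strong correlations.

In spectral norm, this is the problem of almost commuting matrices. Lin [8] proved that two almost commuting Hermitian matrices are close to a commuting pair, and Kachkovskiy and Safarov [9] obtained the optimal exponent $1/2$. Loring and Sørensen [10] proved Lin's theorem for real symmetric pairs. The statement is false for three complex Hermitian matrices [11], [12] and for five real symmetric matrices [13]. The complex theory with prescribed joint spectrum is treated in [14]. To our knowledge, the cases of three and four real symmetric matrices have remained open. Three real data sets lead to exactly these cases. This paper makes three contributions:

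- We settle both cases, with the optimal exponent (Theorem 1).
- We bound the model error for three real data sets by a computable quantity that involves products of at most ten matrices (Theorem 2).
- We find all graphs of correlated pairs for which closed-walk products certify the model for real data (Theorem 3).

Several ideas in the proof are borrowed. The relation between almost commuting matrices and localized bases is developed by Hastings and Loring [15]. The absence of real topological obstructions in low dimensions appears in Kitaev's table [16] and in the K-theory of finite-range operators [17]. Absorbing a small remainder into a large commuting part is a technique from C\*-algebra theory [18], [19]. The new step is to make the K-theory and the absorption both local and uniform over arbitrary multiplicities.

Section II formulates the problem, and Section III proves the theorems. Section IV derives a test from samples. The appendix contains the K-theoretic lemma and an example with five matrices.

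## II. Problem Formulation

Let $x_p\in\mathbb R^{n_p}$, $p=1,\dots,P$, be zero-mean random vectors with covariances $R_{pq}$ and nonsingular $R_{pp}$. The composite coherence matrix $C$ has blocks
$$C_{pq}=R_{pp}^{-1/2}R_{pq}R_{qq}^{-1/2}.$$
All matrix norms are spectral norms. We use the following terms:

- A *system on a graph* $G$ with vertices $1,\dots,P$ is a real symmetric block matrix with $C_{pp}=I$, $\|C_{pq}\|\le1$, and $C_{pq}=0$ for distinct nonadjacent $p,q$. Every coherence matrix is a system on the complete graph.
- A system is *decomposable* if the spaces $\mathbb R^{n_p}$ have orthonormal bases whose vectors can be divided into groups, each with at most one vector from each data set, such that $C$ vanishes between different groups.

The groups are the components. A coherence matrix is decomposable exactly when it follows the diagonal model of [1] after the data sets are padded with uncorrelated signals.

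Let $\operatorname{dist}(C)$ be the distance from $C$ to the decomposable systems. If $C$ is a coherence matrix, deleting its entries between the groups of a nearest such system gives a decomposable *coherence* matrix within $2\operatorname{dist}(C)$ of $C$.

For a walk $w=(p_0,\dots,p_l)$ in $G$, put $C_w=C_{p_0p_1}\cdots C_{p_{l-1}p_l}$. For scalar edge weights $\rho$, define $\rho_w$ in the same way. If $C$ is decomposable and $w$ is closed, then $C_w$ is diagonal in the component basis. We therefore define the *defect*
$$\delta_L(C)=\max\{\|C_w-C_w^T\|:\ w\text{ closed, of length at most }L\}.$$
Neither $\operatorname{dist}$ nor $\delta_L$ changes under invertible mixing within the data sets. For a coherence matrix, telescoping the products gives $\delta_L(C)\le4L\operatorname{dist}(C)$. Our aim is a converse that does not depend on $n_1,\dots,n_P$.

**Example:** Let $P=3$ and $C_{pq}=(2I+X_{pq})/9$, where $0<s\le1$ and
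$$X_{12}=s\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad X_{13}=s\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad X_{23}=0.$$
The canonical directions of the first data set toward the other two differ by $45^\circ$ for every $s$. The distance to the model is nevertheless only of order $s$ (Lemma 5 gives the lower bound), and the defect is $O(s^2)$. Thus comparing canonical directions is misleading, and no converse can have an exponent above $1/2$.

## III. Component Structure in Multiple Data Sets

### A. Joint diagonalization of up to four matrices

**Theorem 1.** *There is an absolute constant $K$ with the following property. If $k\le4$ and $X_1,\dots,X_k$ are real symmetric $n\times n$ matrices with $\|X_iX_j-X_jX_i\|\le\delta$ for all $i,j$, then there are commuting real symmetric matrices $X_1',\dots,X_k'$ with*
$$\max_i\|X_i-X_i'\|\le K\sqrt\delta .$$

The proof has three parts:

i) The matrices are approximately compressions of commuting matrices to the range of a projection.

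ii) This range has a localized basis once auxiliary dimensions are added.

iii) The auxiliary dimensions can be found inside the range itself.

Only part ii) uses $k\le4$.

A *grid space* is a finite-dimensional real Hilbert space $\mathcal H=\bigoplus_{x\in\mathbb Z^k}\mathcal H_x$. Its position operator $D_i$ equals $x_i$ on the fiber $\mathcal H_x$. We write $|x|=\max_i|x_i|$. For a map $T$ between grid spaces, put
$$\operatorname{Lip}(T)=\max_i\|D_iT-TD_i\|.$$
Then $\operatorname{Lip}(ST)\le\|S\|\operatorname{Lip}(T)+\operatorname{Lip}(S)\|T\|$. We say that $T$ has *bandwidth* $R$ if its blocks $T_{xy}$ vanish for $|x-y|>R$. An orthogonal projection is *$K$-localized* if it equals $WW^T$ for an isometry $W$ from some grid space with $\operatorname{Lip}(W)\le K$.

**Lemma 1.** *There is a constant $c=c(k)$ such that the following hold.*

(a) *If $T$ has bandwidth $R$, then $\operatorname{Lip}(T)\le R\|T\|$ and $\|T\|\le(2R+1)^k\max_{x,y}\|T_{xy}\|$.*

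(b) *Every $T$ has a truncation $T^{(R)}$ of bandwidth $R$ with $\|T-T^{(R)}\|\le c\operatorname{Lip}(T)/R$. Truncation keeps the diagonal blocks, does not increase the norm of any block, and preserves $0\preceq T\preceq I$.*

(c) *If $T$ is symmetric with spectrum within $1/4$ of $\{0,1\}$, its spectral projection $Q$ for $(1/2,\infty)$ has $\operatorname{Lip}(Q)\le c\operatorname{Lip}(T)$.*

(d) *If $\gamma I\preceq T^TT\preceq4I$ with $\gamma>0$, the polar factor $W=T(T^TT)^{-1/2}$ has $\operatorname{Lip}(W)\le c_\gamma\operatorname{Lip}(T)$, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* For (a), apply Bernstein's inequality to the trigonometric polynomial $e^{\mathrm itD_i}Te^{-\mathrm itD_i}$. The second bound follows by splitting $T$ into its block diagonals.

For (b), let $\xi$ have independent coordinates with density proportional to $(\sin(t/4)/t)^4$. It has a finite first moment, and its characteristic function $\varphi$ is real and supported in $[-1,1]^k$. The matrix
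$$T^{(R)}=\mathbb E\big[e^{\mathrm i\xi\cdot D/R}\,T\,e^{-\mathrm i\xi\cdot D/R}\big]$$
has blocks $\varphi((x-y)/R)T_{xy}$ and all the stated properties.

Parts (c) and (d) follow from the Cauchy integral formula and the identity $[D_i,(z-S)^{-1}]=(z-S)^{-1}[D_i,S](z-S)^{-1}$. ∎

The next lemma is proved in Appendix A. It is essential that $m$ does not depend on the dimensions of the fibers.

**Lemma 2.** *For $k\le4$ and $\lambda>0$ there are $m$ and $K$ with the following property. If $\Pi$ is a projection on a grid space $\mathcal H$ with $\operatorname{Lip}(\Pi)\le\lambda$, then $\Pi\oplus I$ on $\mathcal H\oplus\mathcal H^m$ is $K$-localized.*

We now remove the auxiliary space $\mathcal H^m$.

**Proposition 1.** *For $k\le4$ and $\lambda>0$ there is $K$ such that every projection $\Pi$ on a grid space with $\operatorname{Lip}(\Pi)\le\lambda$ is $K$-localized.*

*Proof.* In this proof, "bounded" means bounded in terms of $k$ and $\lambda$ only. Fix $\eta>0$ so that
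$$4\eta+4\beta\le\tfrac14,\qquad\text{where }\beta=(8\cdot9^k\eta)^{1/2}.$$
Let $m$ be the number given by Lemma 2 for the bound $4c$.

*Step 1 (effective dimensions).* Choose an integer $R_1\ge c\lambda/\eta^2$ and put $\gamma=\eta^2(2R_1+1)^{-k}$. Let $F_x$ be the spectral projection of $\Pi_{xx}$ for $(\gamma,1]$. Put
$$F=\bigoplus_xF_x,\qquad f(x)=\operatorname{rank}F_x,\qquad f(A)=\sum_{x\in A}f(x).$$
The matrix $(I-F)\Pi(I-F)$ is positive semidefinite, and its diagonal blocks have norm at most $\gamma$. Hence so do all its blocks. Truncating it at $R_1$ shows that its norm is at most $2\eta^2$, so
$$\|\Pi(I-F)\|\le\sqrt2\,\eta.\tag{1}$$

*Step 2 (a reserve of localized vectors).* Choose an integer $R_2\ge2c\lambda/\gamma$. Run through the sites with $f(x)>0$ in decreasing order of $f$. Select a site whenever it is farther than $R_2$ from all sites selected so far. Call the selected set $S$. Every $x$ with $f(x)>0$ has a site $s(x)\in S$ with
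$$|x-s(x)|\le R_2,\qquad f(s(x))\ge f(x).\tag{2}$$

Let $\mathcal G_0=\bigoplus_{s\in S}\operatorname{ran}F_s$. The compression of $\Pi^{(R_2)}$ to $\mathcal G_0$ is block diagonal and at least $\gamma I$. The compression of $\Pi$ is therefore at least $\gamma I/2$. By Lemma 1(d), the polar factor $W_0$ of $\Pi|_{\mathcal G_0}$ is an isometry into $\operatorname{ran}\Pi$ with bounded $\operatorname{Lip}$.

The projection $Q=\Pi-W_0W_0^T$ has bounded $\operatorname{Lip}$, and it satisfies (1) because $Q\preceq\Pi$. Choose a bounded integer $R\ge R_2$ with $\|Q-Q^{(R)}\|\le\eta$, and put $T=FQ^{(R)}F$. Then $T$ has bandwidth $R$, and
$$0\preceq T\preceq I,\qquad\|T-Q\|\le4\eta,\qquad0\preceq T-T^2\preceq4\eta I.\tag{3}$$

*Step 3 (cells with light boundaries).* Put
$$J=m\,117^k(2R_2+1)^k,\qquad\ell=2RJ,\qquad B_z(r)=\{x:|x-\ell z|\le r\}.$$
For each $z\in\mathbb Z^k$, consider the shells $B_z(r+R)\setminus B_z(r-R)$ with $r=\ell+(2j-1)R$, $j=1,\dots,J$. They are disjoint and lie in $B_z(2\ell)$. Choose a radius $r_z$ whose shell $\Sigma_z$ satisfies $f(\Sigma_z)\le f(B_z(2\ell))/J$.

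Assign each site to the lexicographically first $z$ for which $B_z(r_z)$ contains it. This partitions the grid into cells $A_z\subset B_z(2\ell)$. Let $\partial A_z$ consist of the sites of $A_z$ within distance $R$ of its complement.

If $x\in A_z$, $y\notin A_z$ and $|x-y|\le R$, then some cube $B_{z'}(r_{z'})$ contains exactly one of $x,y$. It follows that $x\in\Sigma_{z'}$ and $|z-z'|\le4$. Therefore
$$f(\partial A_z)\le9^kf(B_z(6\ell))/J.\tag{4}$$

*Step 4 (a small remainder).* Let $T_z$ be the compression of $T$ to the cell $A=A_z$. Then
$$T_z-T_z^2=1_A(T-T^2)1_A+1_AT1_{A^c}T1_A.$$
The first term is at most $4\eta I$ by (3). The second has rank at most $f(\partial A)$, since $1_{A^c}T1_A=1_{A^c}TF1_{\partial A}$.

Split the space of the cell into three spectral subspaces of $T_z$. Let $\mathcal N_z$ belong to the eigenvalues $t$ with $t(1-t)>4\eta$. Every other eigenvalue is at least $1-8\eta$ or at most $8\eta$. Call the corresponding subspaces $\mathcal V_z$ and $\mathcal U_z$. By the min–max principle,
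$$\dim\mathcal N_z\le f(\partial A_z).\tag{5}$$

Let $\mathcal V,\mathcal N,\mathcal U$ be the sums of these subspaces over $z$, with projections $V,N,U$. As a block matrix indexed by cells, $T$ has bandwidth $4$. The positive semidefinite matrices $V(I-T)V$ and $UTU$ have diagonal blocks of norm at most $8\eta$. By Lemma 1(a), their norms are at most $\beta^2$. Thus $\|(I-T)V\|\le\beta$ and $\|TU\|\le\beta$, which gives
$$\|Q-(V+NTN)\|\le4\eta+4\beta\le\tfrac14.$$
In particular, the spectrum of $NTN$ is within $1/4$ of $\{0,1\}$. Its spectral projection $Q_1$ for $(1/2,\infty)$ satisfies
$$\|Q-(V+Q_1)\|\le\tfrac12.\tag{6}$$

Place the fiber $\mathcal N_z$ at the site $z$. In this grid, Lemma 1(a) and (c) give $\operatorname{Lip}(Q_1)\le4c$, regardless of $\ell$. Apply Lemma 2 and then multiply all positions by $\ell$. We obtain a grid space $\mathcal G_1$ and an isometry
$$W_1:\mathcal G_1\to\mathcal N\oplus\mathcal N^m,\qquad\operatorname{ran}W_1=\operatorname{ran}Q_1\oplus\mathcal N^m,$$
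with bounded $\operatorname{Lip}$. From now on $\mathcal N_z$ and $\mathcal V_z$ sit at $\ell z$. The inclusions of $\mathcal N$ and $\mathcal V$ in the original space have $\operatorname{Lip}\le2\ell$.

*Step 5 (absorption).* Each site lies in at most $13^k$ of the cubes $B_z(6\ell)$. For every finite $Z\subset\mathbb Z^k$, (5), (4) and (2) therefore give
$$m\sum_{z\in Z}\dim\mathcal N_z\le\frac{m\,117^k}{J}\,f\Big(\bigcup_{z\in Z}B_z(6\ell)\Big)\le f\Big(S\cap\bigcup_{z\in Z}B_z(7\ell)\Big).$$
Choose orthonormal bases in all fibers. By Hall's marriage theorem, the basis of $\mathcal N^m$ injects into the basis of $\mathcal G_0$ with displacements at most $7\ell$. Let $\mathcal G_2$ be spanned by the unused basis vectors. This gives an orthogonal map $O:\mathcal N^m\oplus\mathcal G_2\to\mathcal G_0$ with $\operatorname{Lip}(O)\le7\ell$.

On the grid space $\mathcal V\oplus\mathcal G_1\oplus\mathcal G_2$, define
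$$Y(v,g_1,g_2)=Q(v+u)+W_0O(u',g_2),\qquad\text{where }(u,u')=W_1g_1.$$
By (6), $Q$ maps $\mathcal V\oplus\operatorname{ran}Q_1$ onto $\operatorname{ran}Q$, with singular values in $[1/2,1]$. Also $\operatorname{ran}\Pi$ is the orthogonal sum of $\operatorname{ran}Q$ and $\operatorname{ran}W_0$. Hence $Y$ maps onto $\operatorname{ran}\Pi$, satisfies $I/4\preceq Y^TY\preceq I$, and has bounded $\operatorname{Lip}$. Its polar factor is the required isometry. ∎

*Proof of Theorem 1.* The case $\delta=0$ is trivial, and by scaling we may assume $\delta=1$. Fix a smooth real function $g$ supported in $[-1,1]$ with $\sum_{a\in\mathbb Z}g(t-a)^2=1$. The map
$$V_iv=(g(X_i-a)v)_{a\in\mathbb Z}$$
is an isometry with finitely many nonzero entries. If $D$ denotes multiplication by $a$, then $\|DV_i-V_iX_i\|\le1$.

We claim that $(I\otimes X_j)V_i-V_iX_j$ has norm bounded by an absolute constant. Poisson summation gives
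$$G_\theta(t):=\sum_ae^{\mathrm ia\theta}g(t-a)=\sum_{\xi\in\theta+2\pi\mathbb Z}\hat g(\xi)e^{\mathrm i\xi t}.$$
Since $\|[X_j,e^{\mathrm i\xi X_i}]\|\le|\xi|$, the commutator $[X_j,G_\theta(X_i)]$ is bounded uniformly in $\theta$. Parseval's identity in $\theta$ proves the claim.

Apply $V_1,\dots,V_k$ in succession, each to the factor $\mathbb R^n$. The result is an isometry $V$ from $\mathbb R^n$ into a grid space with $\|D_iV-VX_i\|\le K_0$ for an absolute $K_0$. Thus $\operatorname{Lip}(VV^T)\le2K_0$.

Proposition 1 gives an isometry $W$ with $WW^T=VV^T$ and $\operatorname{Lip}(W)\le K_1$. The map $O=V^TW$ is orthogonal, and
$$X_iO-OD_i=(X_iV^T-V^TD_i)W+V^T(D_iW-WD_i).$$
The matrices $X_i'=OD_iO^T$ commute and are within $K_0+K_1$ of the $X_i$. ∎

Scaling a fixed noncommuting pair shows that the exponent is optimal. Appendix B shows that no dimension-free bound holds for five matrices.

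### B. Three data sets

We need two lemmas that hold on every graph. The first is a version of Kotzig's theorem on Euler trails [20].

**Lemma 3.** *Let two walks $w,w'$ of length at most $L$ start at the same vertex and use each edge equally often. Then every system satisfies $\|C_w-C_{w'}\|\le2L\delta_L(C)$.*

*Proof.* Reversing a closed subwalk changes a product by at most $\delta_L(C)$. It suffices to extend the common initial segment of the walks by one step with at most two reversals.

Regard repeated edges as distinct. Suppose the common segment ends at $v$ and $w'$ continues with the edge $e$. If $w$ later traverses $e$ toward $v$, reverse the subwalk from the current position through $e$.

Otherwise the rest of $w$ is $u\,e\,u'$, with $u$ closed. After $e$, the walk $w'$ covers both $u$ and $u'$, so these share a vertex. Reversing the subwalk between the two visits to that vertex turns $e$ around, and the first case applies. ∎

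The second lemma extends a basis of one data set to components.

**Lemma 4.** *Let $C$ be a system on $G$. Suppose that, in an orthonormal basis $(e_i)$ of $\mathbb R^{n_1}$, there are edge weights $\rho^{(i)}$ in $[-1,1]$ with*
$$\|C_w-\operatorname{diag}_i(\rho_w^{(i)})\|\le\epsilon\tag{7}$$
*for all closed walks at vertex 1 of length at most $2P$. Then $C$ is within $O_P(\epsilon^{1/(2P)})$ of the direct sum of a decomposable system and a system on $G$ with vertex 1 removed.*

*Proof.* Put $\theta=\epsilon^{1/(2P)}$, which we may assume is positive and small. Let $\mathcal K_i$ be the set of vertices joined to 1 by edges with $|\rho^{(i)}_e|\ge\theta$. For $q\in\mathcal K_i$, fix a path $\pi(i,q)$ of such edges from $q$ to 1.

Let $J_q$ have $i$th column $C_{\pi(i,q)}e_i/\rho^{(i)}_{\pi(i,q)}$ if $q\in\mathcal K_i$, and zero otherwise. In particular, $J_1=I$. Put
$$I_q=\operatorname{diag}_i(1_{q\in\mathcal K_i}),\qquad\Delta_{rq}=\operatorname{diag}_i(\rho^{(i)}_{rq}).$$
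We have $J_q=\sum_\pi C_\pi\Lambda_\pi$, with $O_P(1)$ terms and diagonal matrices $\Lambda_\pi$ of norm at most $\theta^{1-P}$. For every edge $rq$, (7) gives
$$\begin{aligned}J_q^TJ_q&=I_q+O(\theta^2),\\ J_r^TC_{rq}J_q&=I_r\Delta_{rq}I_q+O(\theta^2),\\ J_q^TC_{qr}C_{rq}J_q&=\Delta_{rq}^2I_q+O(\theta^2).\end{aligned}$$
An edge leaving $\mathcal K_i$ has weight less than $\theta$ in absolute value. Hence
$$\|C_{rq}J_q-J_r\Delta_{rq}I_q\|^2=\|\Delta_{rq}^2I_q(I-I_r)\|+O(\theta^2)=O(\theta^2).$$

Orthonormalize the nonzero columns of each $J_q$ by polar decomposition, which changes $J_q$ by $O(\theta^2)$. Up to $O(\theta)$, the system now splits along the ranges of the $J_q$ and their orthogonal complements. On the ranges it is decomposable, with the $i$th columns forming a group. The complement at vertex 1 is zero. ∎

**Theorem 2.** *There is an absolute constant $K$ such that the coherence matrix of any three real data sets, of any dimensions, satisfies*
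$$\delta_{10}(C)/40\le\operatorname{dist}(C)\le K\,\delta_{10}(C)^{1/60}.$$
*If the dimensions are equal and all pairwise canonical correlations are at least $\kappa>0$, then $\operatorname{dist}(C)\le K_\kappa\,\delta_{10}(C)^{1/2}$, where $K_\kappa$ depends only on $\kappa$.*

*Proof.* The lower bound was noted in Section II. Since $\operatorname{dist}(C)\le2$, we may assume that $\delta_{10}(C)\le\eta^2$ with $0<\eta\le1$. Consider
$$\begin{aligned}A&=C_{12}C_{21},&U&=C_{12}C_{23}C_{32}C_{21}+C_{13}C_{32}C_{23}C_{31},\\ B&=C_{13}C_{31},&T&=\tfrac12(C_{12}C_{23}C_{31}+C_{13}C_{32}C_{21}).\end{aligned}$$
These four matrices are real and symmetric, and their commutators are $O(\eta^2)$ by Lemma 3. By Theorem 1, there is an orthonormal basis in which each is within $O(\eta)$ of its diagonal part.

Write $a,b,u,t$ for the diagonal entries at one basis vector, and put $\sigma=a+b$. Since $0\preceq U\preceq A+B$, we have $0\le u\le\sigma$. Define
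$$\rho_{12}=\sqrt a,\qquad\rho_{13}=\sqrt b,\qquad\rho_{23}=\operatorname{sgn}(t)\sqrt{u/\sigma},$$
with $0/0=0$ and $\operatorname{sgn}0=1$. Let $\tau=\rho_{12}\rho_{23}\rho_{13}$. Lemma 3 gives $T^2(A+B)=ABU+O(\eta^2)$. As $t\tau\ge0$,
$$\sigma|t-\tau|^2\le\sigma|t^2-\tau^2|=O(\eta).\tag{8}$$

Let $w$ be a nonempty closed walk at 1 of length at most 6. It uses the edges $12$, $13$, $23$ respectively $2i+s$, $2j+s$, $2l+s$ times, with $s\in\{0,1\}$ and $l\le2$. Applying Lemma 3 term by term gives
$$C_w(A+B)^l=A^iB^jU^lT^s+O(\eta^2).\tag{9}$$
All walks used so far have length at most 10.

On the columns with $\sigma\ge\eta^{2/5}$, we replace $A,B,U,T$ in (9) by their diagonal parts and divide by $\sigma^l$. With (8), this shows that $C_w-\operatorname{diag}(\rho_w)$ restricted to these columns has norm $O(\eta^{1/5})$. On the other columns both terms have norm $O(\eta^{1/5})$, because $C_w^TC_w\preceq A+B$ and $\rho_w^2\le\sigma$.

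Thus (7) holds with $\epsilon=O(\eta^{1/5})$. At a cost of $O(\eta^{1/30})$, Lemma 4 leaves a system on two vertices. That system is decomposable by the singular value decomposition.

Under the additional assumption, all weights have absolute value at least $\kappa$. Then $|t-\tau|\le|t^2-\tau^2|/\kappa^3$, so (8) and (9) give (7) with $\epsilon=O_\kappa(\eta)$. The square matrices $J_1=I$, $J_2=C_{21}\Delta_{12}^{-1}$ and $J_3=C_{31}\Delta_{13}^{-1}$ satisfy
$$J_q^TJ_q=I+O_\kappa(\eta),\qquad J_r^TC_{rq}J_q=\Delta_{rq}+O_\kappa(\eta).$$
Their polar factors diagonalize all blocks up to $O_\kappa(\eta)$. ∎

The first bound allows zero, repeated, negative and nontransitive correlations. Its exponent has not been optimized. The exponent in the second bound is optimal for $\kappa\le1/9$, by the example in Section II.

### C. More than three data sets

Call a graph $G$ *stable* if for every $\epsilon>0$ there are $L$ and $\delta>0$ such that every real coherence matrix on $G$, of any dimensions, with $\delta_L(C)\le\delta$ has $\operatorname{dist}(C)\le\epsilon$. The following lemma shows that stability requires a theorem on almost commuting matrices, with one matrix for each edge.

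**Lemma 5.** *Let $X_e$ be real symmetric contractions indexed by the edges of a connected component of $G$. Put $C_e=(2I+X_e)/(3P)$ on these edges and $C_e=0$ on all others. Then $C$ is a coherence matrix with $\delta_L(C)\le L^2\max_{e,f}\|[X_e,X_f]\|$. Moreover, the $X_e$ are within $O_P(\operatorname{dist}(C))$ of commuting real symmetric matrices.*

*Proof.* Positivity follows from $\|C-I\|<1$. The defect bound follows by reversing a product through adjacent transpositions.

Let $C'$ be decomposable with $\|C-C'\|\le\epsilon$. We may assume $\epsilon\le1/(6P)$, so its blocks on the given edges are invertible with bounded inverses. Their polar factors are $I+O_P(\epsilon)$, and they carry each basis vector, up to sign, to a vector of the same group.

Let $\Gamma_p$ be the product of these factors along a path from a fixed root to $p$. For $e=pq$, the matrix $\Gamma_p^T(C'_{pq}C'_{qp})^{1/2}\Gamma_p$ is diagonal in the basis at the root and equals $C_e+O_P(\epsilon)$. Undoing the shift and scaling gives the commuting matrices. ∎

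**Theorem 3.** *A graph is stable if and only if each of its connected components has at most four edges. In particular, the complete graph is stable if and only if $P\le3$.*

*Proof.* Suppose that a component has at least five edges. Assign the matrices of Appendix B to five of them, and put $X_e=0$ on the rest. Lemma 5 gives coherence matrices for which every $\delta_L$ tends to zero while $\operatorname{dist}$ stays bounded below.

For the converse, take a sequence of systems on $G$ with $\delta_L\to0$ for every $L$. We show that $\operatorname{dist}\to0$ by induction on the number of vertices. It suffices to establish (7) with $\epsilon\to0$, because the remainder in Lemma 4 again has vanishing defects. Only the component of vertex 1 is involved.

Work in the algebra of bounded matrix sequences modulo those tending to zero. The classes of the $C_w$, for closed walks at 1, are self-adjoint and closed under multiplication. They therefore commute and generate an algebra $C(\Omega,\mathbb R)$, where $\Omega$ is its compact space of characters.

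*Characters are given by edge weights.* Fix $\chi\in\Omega$. On the formal span of the walks from $q$ to 1, define the positive semidefinite form $\langle\pi,\pi'\rangle=\chi(C_\pi^TC_{\pi'})$. Lemma 3 gives
$$\langle\pi,\pi'\rangle^2=\langle\pi,\pi\rangle\langle\pi',\pi'\rangle,$$
so the associated Hilbert space has dimension at most one. Prefixing an edge is a contraction between these spaces, and its adjoint prefixes the reversed edge. Choosing unit vectors gives weights $\rho_e\in[-1,1]$ with $\chi(C_w)=\rho_w$. Every edge of nonzero weight is joined to vertex 1 by edges of nonzero weight.

*The space $\Omega$ embeds in $\mathbb R^4$.* Let $h_q$ be the maximum of $\rho_\pi^2$ over paths from $q$ to 1. For $e=pq$, put $y_e=\rho_e^2\max(h_p,h_q)$. This is a maximum of finitely many values $\chi(C_w)$, so it is continuous in $\chi$. We have $h_1=1$ and $h_q=\max_{e\ni q}y_e$ for $q\ne1$. Hence $y$ determines every $\rho_e^2$.

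If the component is a tree, closed walks use each edge an even number of times, and $\Phi=y$ is injective.

Otherwise the component has exactly one cycle $Z$. Then $\chi$ is determined by $y$ and the sign $s$ of $\prod_{e\in Z}\rho_e$. Put $\mu=\min_{e\in Z}y_e$, which vanishes exactly when this product does. Where $\mu>0$, the sign $s$ is continuous, since it is the sign of $\chi(C_w)\ne0$ for the walk that goes to $Z$, around it, and back. Define
$$\Phi_e=y_e-\mu+s\mu\quad(e\in Z),\qquad\Phi_e=y_e\quad(e\notin Z).$$
This map is continuous. It is injective because $\min_{e\in Z}\Phi_e=s\mu$.

*Lifting.* Represent the at most four functions $\Phi_e$ by sequences of real symmetric matrices. Their commutators tend to zero, so by Theorem 1 we may choose commuting representatives $Y=(Y_e)$. For continuous $\psi$, the sequence $\psi(Y)$ represents $\psi\circ\Phi$.

Taking $\psi$ to be the distance to $\Phi(\Omega)$ shows that the joint eigenvalues of $Y$ approach $\Phi(\Omega)$ uniformly. Move the $i$th joint eigenvalue to a nearest point $\Phi(\chi_i)$, and let $\rho^{(i)}$ be the weights of $\chi_i$. For each $w$, Tietze's theorem gives $\psi$ with $\psi(\Phi(\chi))=\chi(C_w)$. Then $\psi(Y)=\operatorname{diag}_i(\rho_w^{(i)})$ and $\|C_w-\psi(Y)\|\to0$, which is (7). ∎

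The restriction to real data matters. The proof of Lemma 5 also applies to Hermitian matrices and unitary bases. Together with the triples of [11], [12], it shows that Theorem 2 fails for complex data.

## IV. Sample-Based Test for the Decomposability of $C$

In practice $C$ is replaced by the sample coherence matrix $\widehat C$, computed from $M$ independent samples. For three data sets we test
$$H_0:\ C\text{ is decomposable}\qquad\text{against}\qquad H_1:\ \operatorname{dist}(C)>\epsilon.$$
The statistic $\delta_{10}(\widehat C)$ requires a fixed number of matrix products and norms, and no search over unmixing matrices.

**Corollary 1.** *There are absolute constants $K_1,K_2$ with the following property. Let three real data sets be jointly Gaussian with zero mean and total dimension $n$. Let $0<\alpha<1$, and suppose that*
$$r=\sqrt{(n+\log(2/\alpha))/M}\le1/K_1.$$
*The test that rejects when $\delta_{10}(\widehat C)>K_1r$ has false-alarm probability at most $\alpha$. It rejects with probability at least $1-\alpha$ whenever $\operatorname{dist}(C)>K_2r^{1/60}$.*

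*Proof.* By invariance we may assume that the covariance matrix is $C$, whose norm is at most 3. With probability at least $1-\alpha$, the sample covariance is within $O(r)$ of $C$ [21, Sec. 4.7]. Whitening the diagonal blocks preserves this bound. Telescoping gives $|\delta_{10}(\widehat C)-\delta_{10}(C)|\le K_1r$. Under $H_0$ we have $\delta_{10}(C)=0$. If $\operatorname{dist}(C)>K(2K_1r)^{1/60}$, Theorem 2 gives $\delta_{10}(C)>2K_1r$. ∎

For fixed $\epsilon$ and $\alpha$, a number of samples proportional to the dimension therefore suffices.

## V. Conclusion

For three real data sets, the component model can be certified from products of coherence matrices, uniformly in the dimension. For four data sets with all pairs correlated, every such product can be asymptotically symmetric while the model stays a fixed distance away. The boundary lies at four correlated pairs per connected component, because four is the largest number of real symmetric matrices for which almost commuting implies nearly commuting.

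The constant in Lemma 2 is obtained by contradiction, so we have neither a numerical value for $K$ nor an efficient algorithm for finding the components. These questions remain open, as does the best general exponent in Theorem 2.

## Appendix

### A. Localization with auxiliary dimensions

We use the K-theory $KO_j$ of real C\*-algebras and the K-theory $K_j$ of complex ones. Both commute with inductive limits, and $K_j\cong K_{j+2}$ naturally. We also need two exact sequences, for which see [22, Ch. 1]. They extend to nonseparable algebras by inductive limits.

*Complexification sequence.* For a real C\*-algebra $\mathcal B$ there is a natural exact sequence
$$\cdots\to KO_{j-1}(\mathcal B)\to KO_j(\mathcal B)\to K_j(\mathcal B_{\mathbb C})\to KO_{j-2}(\mathcal B)\to KO_{j-1}(\mathcal B)\to\cdots,\tag{10}$$
in which the map into $K_j(\mathcal B_{\mathbb C})$ is complexification.

*Pimsner–Voiculescu sequence* ([23], real form in [22]). For an automorphism $\phi$ of a real C\*-algebra $\mathcal A$ there is an exact sequence
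$$KO_j(\mathcal A)\to KO_j(\mathcal A\rtimes_\phi\mathbb Z)\to KO_{j-1}(\mathcal A)\xrightarrow{1-\phi_*}KO_{j-1}(\mathcal A),\tag{11}$$
whose first map is induced by inclusion.

*Proof of Lemma 2.* Suppose the lemma is false. Then there are projections $\Pi_\nu$ on grid spaces $\mathcal H_\nu$, with $\operatorname{Lip}(\Pi_\nu)\le\lambda$, such that $\Pi_\nu\oplus I$ on $\mathcal H_\nu\oplus\mathcal H_\nu^{\,\nu}$ is not $\nu$-localized.

*The algebras.* Let $n_\nu(x)$ be the dimension of the fiber of $\mathcal H_\nu$ at $x$. Identify this fiber with the first $n_\nu(x)$ coordinates of real $\ell^2$. Put
$$N_j(\nu,x)=j\sum_{|y-x|\le j}n_\nu(y).$$
Let $\mathcal B_j$ consist of the bounded families $(b_{\nu,x})$ of real matrices of size $N_j(\nu,x)$. These act block diagonally on $\bigoplus_{\nu,x}\ell^2$. Write $1_j$ for the unit of $\mathcal B_j$, and let $\mathcal B$ be the closure of $\bigcup_j\mathcal B_j$.

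Translation by $g\in\mathbb Z^k$ carries $\mathcal B_j$ into $\mathcal B_{j+|g|}$, so $\mathbb Z^k$ acts on $\mathcal B$. Put $\mathcal A_i=\mathcal B\rtimes\mathbb Z^i$ and $\mathcal A=\mathcal A_k$. The representation of $\mathcal A$ by block-diagonal operators and translations is faithful. Indeed, it is faithful on $\mathcal B$, and after complexification, conjugation by $e^{\mathrm it\cdot D}$ implements the dual action.

By Lemma 1(b), $\Pi=\bigoplus_\nu\Pi_\nu$ is the norm limit of its truncations. Hence $\Pi\in\mathcal A$.

*K-theory of $\mathcal B$.* Projections in matrices over $\mathcal B_j$, or over its complexification, are classified by their rank functions. Every complex unitary over $\mathcal B_j$ has a bounded logarithm, taken block by block. Passing to the limit gives
$$KO_0(\mathcal B)\cong K_0(\mathcal B_{\mathbb C})=\mathcal M,\qquad K_1(\mathcal B_{\mathbb C})=0.$$
The first isomorphism is complexification. The group $\mathcal M$ consists of the integer functions bounded in absolute value by a multiple of some $N_j$.

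Consider the following segment of (10):
$$K_1\to KO_{-1}\to KO_0\xrightarrow{\cong}K_0\to KO_{-2}\to KO_{-1}\to K_{-1}\to KO_{-3}\to KO_{-2}\to K_{-2}\to KO_{-4}\to KO_{-3}.$$
Reading from the left gives
$$KO_{-1}(\mathcal B)=KO_{-2}(\mathcal B)=KO_{-3}(\mathcal B)=0,\qquad KO_{-4}(\mathcal B)\cong\mathcal M.$$
The last isomorphism commutes with translations. A function in $\mathcal M$ has finite support in $x$ for each $\nu$. Therefore $1-\phi_*$ is injective on $KO_{-4}(\mathcal B)$ for every nonzero translation $\phi$.

*K-theory of $\mathcal A$.* Applying (11) successively, as far as $k$ requires, gives
$$\begin{aligned}KO_{-1}(\mathcal A_1)=KO_{-2}(\mathcal A_1)=KO_{-3}(\mathcal A_1)&=0,\\ KO_{-1}(\mathcal A_2)=KO_{-2}(\mathcal A_2)&=0,\\ KO_{-1}(\mathcal A_3)&=0.\end{aligned}$$
By (11) with $j=0$, the map $KO_0(\mathcal A_{i-1})\to KO_0(\mathcal A_i)$ is onto for every $i\le4$. Thus $[\Pi]=[e']-[e]$ in $KO_0(\mathcal A)$, where $e,e'$ are projections in matrices over some $\mathcal B_j$.

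*Return to matrices.* The algebra $\mathcal A$ is the inductive limit of the unital algebras $1_j\mathcal A1_j$. Hence, for some $j$ and $r$, a partial isometry $v$ over $\mathcal A$ carries $e'\oplus1_j^{\oplus r}$ onto $\Pi\oplus e\oplus1_j^{\oplus r}$.

Its $\nu$th part is an isometry from a grid space $\mathcal G_\nu$ onto $\operatorname{ran}\Pi_\nu\oplus\mathcal F_\nu$. Here $\mathcal F_\nu$ is a grid space with fiber dimensions at most $r'N_j(\nu,x)$, and $r'$ does not depend on $\nu$.

Choose $v'$ of finite bandwidth with $\|v-v'\|\le1/2$. Restrict its $\nu$th part to $\mathcal G_\nu$, project onto $\operatorname{ran}\Pi_\nu\oplus\mathcal F_\nu$, and take the polar factor. By Lemma 1(a) and (d), the projection $\Pi_\nu\oplus I_{\mathcal F_\nu}$ is $K$-localized with $K$ independent of $\nu$.

Finally, put $m=r'j(2j+1)^k$. Using $r'j$ copies of $\mathcal H_\nu$ for each displacement $|g|\le j$, we can inject a fiberwise basis of $\mathcal F_\nu$ into one of $\mathcal H_\nu^m$ with displacements at most $j$. Adding the unused basis vectors shows that $\Pi_\nu\oplus I$ on $\mathcal H_\nu\oplus\mathcal H_\nu^{\,\nu}$ is $(K+j)$-localized whenever $\nu\ge m$. For large $\nu$ this is a contradiction. ∎

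### B. Five real symmetric matrices

The failure for five matrices is due to [13]. For completeness we verify an explicit example. It uses the fuzzy four-sphere [24] and the eigenvalue count of [12].

Let $\gamma_1,\dots,\gamma_5$ be the quaternionic matrices
$$\begin{bmatrix}1&0\\0&-1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}0&q\\\bar q&0\end{bmatrix},\qquad q\in\{1,\mathbf i,\mathbf j,\mathbf k\}.$$
On $\mathbb C^4$ they are anticommuting Hermitian involutions. They commute with an antiunitary map $J$ satisfying $J^2=-I$. For even $N$, define on $\operatorname{Sym}^N(\mathbb C^4)$
$$X_a=\frac1N\sum_{j=1}^N\gamma_a^{(j)},$$
where $\gamma_a^{(j)}$ acts on the $j$th factor. These contractions have commutators of norm at most $2/N$. They commute with the antiunitary involution $J^{\otimes N}$, so they are real symmetric in a suitable basis.

Let $S$ be the swap on $\mathbb C^4\otimes\mathbb C^4$, and let $\Pi$ project onto the antisymmetric vector $\frac12\sum_\alpha e_\alpha\otimes Je_\alpha$. Then
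$$\sum_a\gamma_a\otimes\gamma_a=2S-I+8\Pi.$$
To check this, identify $u\otimes Jv$ with the matrix $uv^*$. The swap becomes $Z\mapsto-JZ^*J^{-1}$. Both sides then act as $5$, $-3$ and $1$ on $I$, $\gamma_b$ and $\gamma_b\gamma_c$ ($b<c$), respectively.

Put $B=\sum_a\gamma_a\otimes X_a$, and label the extra tensor factor by $0$. Then
$$NB=2\sum_jS_{0j}-NI+8\sum_j\Pi_{0j}.$$
The first sum equals $N$ on $\operatorname{Sym}^{N+1}$ and $-1$ on its orthogonal complement. The second sum is $\frac14T^*T$, where
$$T=\sum_\alpha e_\alpha^*\otimes\mathfrak a(Je_\alpha)$$
and $\mathfrak a$ is the bosonic annihilation operator. The map $T$ vanishes on $\operatorname{Sym}^{N+1}$, and $TT^*=(N+3)I$ on $\operatorname{Sym}^{N-1}$.

Hence $NB$ has the eigenvalue $N$ with multiplicity $\binom{N+4}3$, the eigenvalue $N+4$ with multiplicity $\binom{N+2}3$, and otherwise the eigenvalue $-(N+2)$. The number of eigenvalues of $B$ that are at least 1 is
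$$\binom{N+4}3+\binom{N+2}3=2\binom{N+3}3+N+2.$$
This exceeds half of the dimension $4\binom{N+3}3$.

For commuting Hermitian $X_a'$, the matrix $B'=\sum_a\gamma_a\otimes X_a'$ is a direct sum of matrices $\sum_ax_a\gamma_a$. At most half of its eigenvalues are therefore positive. Weyl's inequality gives $\|B-B'\|\ge1$, so $\max_a\|X_a-X_a'\|\ge1/5$ for every even $N$.
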